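# A Converse to Pointwise Majorization for Nondegenerate Mixed Tail Processes, with Applications in Nonlinear Autoregressions and Random Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-tail chaining bounds a stochastic process from above. Beyond the Gaussian regime, matching lower bounds have mostly required independent coordinates. We prove a converse to the simultaneous pointwise bound of Hu and Simchi-Levi (2026) for real-valued processes on finite index sets. The hypothesis is that translating the process by $h$ costs at most $1+\|h\|_*^\alpha$ in relative entropy. The metric may come from any norm of nontrivial Rademacher type, with any order $\alpha>0$. It may also come from a supremum norm, with order one, provided that the Euclidean hypothesis of order two holds as well.

We show that every envelope valid with probability $1-\delta\ge1/2$ dominates the confidence term of each regime. For a suitable prior it also dominates the ball-mass term, up to an iterated logarithm that cannot be removed. The constants depend only on the order and the type parameters. No independence, convexity, concentration or moment assumption is needed.

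We also prove that a centered random vector $X$ satisfying, for some $0<\alpha\le2$,
$$
\mathrm{KL}(X+h\,\|\,X)\le\min\{\|h\|_2^2,\|h\|_\alpha^\alpha\},\qquad h\in\mathbb R^n,
$$
dominates, in convex order, $c_\alpha$ times a vector with independent Weibull-tailed coordinates of order $\alpha$. We apply these results to nonlinear autoregressions and to random interfaces with nonconvex potentials.

## 1 Introduction

A uniform bound for a stochastic process is most informative when it is known to be unimprovable. For Gaussian processes, this is the content of the majorizing measure theorem (Talagrand, 1987). Processes in statistics typically have several tail regimes and dependent coordinates, and for them chaining usually supplies only an upper bound.

Suppose that $Z_{t_0}=0$ and that, for pseudo-metrics $d_j$ and orders $\alpha_j>0$,
$$
\mathbb P\Big\{|Z_t-Z_s|>\sum_{j=1}^m u^{1/\alpha_j}d_j(s,t)\Big\}\le2e^{-u},\qquad u\ge0. \tag{1.1}
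$$
Given priors $\mu_j$, put
$$
v_j(t):=d_j(t,t_0),\qquad \Phi_j(t):=\int_0^{4v_j(t)}\Big(\log\frac1{\mu_j(B_{d_j}(t,r))}\Big)^{1/\alpha_j}dr .
$$
Extending the Gaussian envelope of Xu (2026), Hu and Simchi-Levi (2026) proved that, with probability at least $1-\delta$,
$$
|Z_t|\le C_{m,\boldsymbol\alpha}\sum_{j=1}^m\Big[\Phi_j(t)+v_j(t)\Big(\log\frac e\delta\Big)^{1/\alpha_j}\Big]\quad\text{for all }t\in T. \tag{1.2}
$$
They asked whether these terms become unavoidable under a nondegeneracy, small-ball or two-sided increment assumption.

Two-sided increment bounds are not enough. Let $Z_0=0$ and $Z_i=\varepsilon_i\xi$ for $1\le i\le N$, with independent signs $\varepsilon_i$ and one exponential variable $\xi$. Every increment has a tail between $\frac12e^{-u}$ and $e^{-u/2}$. Yet $\max_i|Z_i|=\xi$, while every prior leaves some ball-mass term of order at least $\log N$.

We answer the question under an analogue of the Cameron–Martin formula. Suppose that $d_j(s,t)=\|\varphi_j(s)-\varphi_j(t)\|$, where $\varphi_j$ maps the finite set $T$ into a normed space, and that
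$$
\mathrm{KL}\big(Z+\langle h,\varphi_j(\cdot)\rangle\,\big\|\,Z\big)\le1+\|h\|_*^{\alpha_j}. \tag{1.3}
$$
We treat norms of nontrivial type and the Bernstein pair $(\ell_2,\ell_\infty)$. Our main theorem states that if $\mathfrak M$ is any positive envelope valid with probability $1-\delta\ge1/2$, then there are priors for which
$$
\Phi_j(t)+v_j(t)\Big(\log\frac e\delta\Big)^{1/\alpha_j}\le C_j\big[\mathfrak M(t)+v_j(t)\ell(t)^{1/\alpha_j}\big]\quad\text{for all }t\text{ and }j .
$$
Here $\ell(t)$ is an iterated logarithm of $\mathfrak M(t)$. It is needed in general, and it can be dropped when $\mathfrak M$ varies by a factor of at most $e^{1/\delta}$.

For $m=1$, the closest earlier result is due to Pathak and Zhivotovskiy (2026), who build on Liu (2025) and Zadik (2026). They showed that a centered vector with $\mathrm{KL}(X+h\|X)\le\|h\|_2^2$ satisfies $\gamma_2(T,\ell_2)\le C\,\mathbb E\sup_{t\in T}\langle X,t\rangle$. The use of the relative entropy of translates as a hypothesis is theirs. Their proof rests on an identity for Euclidean projections, and it yields the Gaussian regime only.

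For $m=2$, Talagrand (1994) proved that $\gamma_2(T,\ell_2)+\gamma_\alpha(T,\ell_{\alpha/(\alpha-1)})$ is the order of the expected supremum for independent coordinates with density proportional to $e^{-|x|^\alpha}$, $1\le\alpha\le2$. The later theorems of Latała (1997), Bednorz and Latała (2014), Latała and Tkocz (2015), and Hu, Wang and Wu (2026) cover more coordinate laws but retain independence. Latała (2014) obtained single-scale minorations for certain dependent log-concave vectors. We obtain Talagrand's full lower bound without independence or log-concavity. For $\alpha<1$ the corresponding ball-mass bound is false, but we show that the comparison with independent coordinates survives.

As in Talagrand (1992), the proofs track the expected maximum over a shrinking neighborhood of an index. We replace Sudakov minoration and concentration by the following observation. If localizing near $t$ lowers the expected maximum only slightly, then inexpensive translations move the mean of the maximizer close to $t$. Maurey's empirical method (Pisier, 1981) turns this into a ball-mass estimate. Type plays a related role in the entropy duality theorem of Artstein, Milman, Szarek and Tomczak-Jaegermann (2004). For the supremum norm we translate one coordinate at a time and sum over all orderings. This count is reminiscent of the fragment argument of Park and Pham (2024).

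We give two applications. Contractive nonlinear autoregressions with innovations of order $1\le\alpha\le2$ are, after centering, equivalent to their innovations in convex order. Gradient interfaces of order $1<\alpha\le2$ on any finite graph obey a two-metric lower bound, whether or not their potentials are convex.

**Paper Structure.** Section 2 states the results for random vectors with two regimes. Section 3 contains the main theorem and a comparison principle. Sections 4 and 5 give the applications, and Section 6 discusses limitations. The cited tools and all proofs are in the appendices.

## 2 Lower Bounds for Two-Metric Mixed Tail Processes

All index sets are finite, and no constant depends on their cardinality. We write $\mathrm{KL}(X\|Y)$ for the relative entropy of the law of $X$ with respect to that of $Y$. The notation $Y\preceq_{\rm cx}X$ means that $\mathbb Ef(Y)\le\mathbb Ef(X)$ for every convex $f$. Balls are closed, and we use the Talagrand functionals in their majorizing-measure form:
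$$
I_\mu(t):=\int_0^\infty\Big(\log\frac1{\mu(B_d(t,r))}\Big)^{1/\alpha}dr,\qquad \gamma_\alpha(T,d):=\inf_\mu\max_{t\in T}I_\mu(t).
$$

Fix $0<\alpha\le2$ and write $\|h\|_\alpha^\alpha:=\sum_i|h_i|^\alpha$. For $\alpha\ge1$, let $\alpha^*:=\alpha/(\alpha-1)\in[2,\infty]$. We study random vectors $X$ in $\mathbb R^n$ such that
$$
\mathrm{KL}(X+h\|X)\le\min\{\|h\|_2^2,\|h\|_\alpha^\alpha\},\qquad h\in\mathbb R^n. \tag{2.1}
$$
The model example is the vector $W$ with independent coordinates of density proportional to $e^{-V}$, where
$$
V(x):=|x|^\alpha\ \text{ if }\alpha\ge1,\qquad V(x):=(1+|x|)^\alpha\ \text{ if }\alpha<1 .
$$
By Lemma B.7, a multiple $C_\alpha W$ satisfies (2.1).

**Theorem 2.1.** *Let $1\le\alpha\le2$, let $X$ satisfy (2.1), and let $T\subset\mathbb R^n$ be finite and contain $0$. If $\mathbb P\{\max_{t\in T}|\langle X,t\rangle|\le L\}\ge1/2$, then*
$$
\gamma_2(T,\ell_2)+\gamma_\alpha(T,\ell_{\alpha^*})\le C_\alpha L .
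$$
*If $X$ is centered, the same inequality holds with $L=\mathbb E\max_{t\in T}\langle X,t\rangle$.*

The first assertion concerns the median and requires no moments. The restriction $\alpha\ge1$ is necessary. For $\alpha<1$ and $T=\{0,1\}^n$, we have $\gamma_\alpha(T,\ell_\infty)\ge(n\log2)^{1/\alpha}$, whereas $\mathbb E\max_T\langle W,t\rangle\le C_\alpha n$. The next theorem covers this range too.

**Theorem 2.2.** *Let $0<\alpha\le2$. There exists $c_\alpha>0$, depending only on $\alpha$, such that every centered random vector satisfying (2.1) obeys*
$$
c_\alpha W\preceq_{\rm cx}X .
$$

Thus, among centered vectors satisfying (2.1), independent coordinates minimize every convex functional, up to a change of scale. For $\alpha=2$, this follows from Pathak and Zhivotovskiy (2026) and Lemma A.3. When $\alpha\le1$, both proofs use the bound $\|h\|_\alpha^\alpha$ only for translations along a single coordinate axis.

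## 3 Lower Envelopes for Finite-Metric Mixed-Tail Processes

Let $(Z_t)_{t\in T}$ be a real-valued process on a finite set, with $Z_{t_0}=0$. A *regime* consists of an order $\alpha>0$, a finite-dimensional normed space $F$, and a map $\varphi:T\to F$ with $\varphi(t_0)=0$. We set
$$
d(s,t):=\|\varphi(s)-\varphi(t)\|,\qquad Z^h_t:=Z_t+\langle h,\varphi(t)\rangle,\quad h\in F^*.
$$
The process need not be linear in $\varphi$. Recall that $F$ has *type $q\in(1,2]$ with constant $\tau\ge1$* if $\mathbb E\|\sum_i\varepsilon_ix_i\|\le\tau(\sum_i\|x_i\|^q)^{1/q}$ for all finite sequences in $F$. For $2\le p<\infty$, the space $\ell_p$ and its quotients have type 2 with constant $\sqrt p$.

**Definition 3.1.** The process is *nondegenerate* in a regime if one of the following holds.

- **(N1)** $F$ has type $q>1$ with constant $\tau$, and $\mathrm{KL}(Z^h\|Z)\le1+\|h\|_*^\alpha$ for all $h\in F^*$.
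- **(N2)** $F=\ell_\infty^n$ and $\alpha=1$. Moreover, $\mathrm{KL}(Z^h\|Z)\le1+\|h\|_2^2$ for all $h\in\mathbb R^n$, and $\mathrm{KL}(Z^{xe_i}\|Z)\le1+|x|$ for all $x\in\mathbb R$ and $i\le n$.

The *parameters* of the regime are $(\alpha,q,\tau)$ under (N1). There are none under (N2). Note that (N2) includes (N1) for the Euclidean regime of order two with the same $\varphi$.

**Theorem 3.2 (Multi-regime converse).** *Suppose that $Z$ is nondegenerate in $m$ regimes, with metrics $d_j$ and orders $\alpha_j$. Let $0<\delta\le1/2$, and let $\mathfrak M:T\to(0,\infty)$ satisfy*
$$
\mathbb P\{|Z_t|\le\mathfrak M(t)\text{ for all }t\in T\}\ge1-\delta .
$$
*Fix $a>0$ and put $\ell(t):=\log(1+|\log(\mathfrak M(t)/a)|)$. Then there are probability measures $\mu_1,\dots,\mu_m$ on $T$ such that, for all $t$ and $j$,*
$$
v_j(t)\Big(\log\frac e\delta\Big)^{1/\alpha_j}\le C_j\,\mathfrak M(t), \tag{3.1}
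$$
$$
\Phi_j(t)\le C_j\big[\mathfrak M(t)+v_j(t)\ell(t)^{1/\alpha_j}\big]. \tag{3.2}
$$
*The constant $C_j$ depends only on the parameters of the $j$th regime.*

Suppose that $\max\mathfrak M\le e^{1/\delta}\min\mathfrak M$, and take $a=\min\mathfrak M$. Then $\ell\le\log(e/\delta)$, so (3.1) absorbs the last term of (3.2). If $Z$ also satisfies (1.1) with constant multiples of the $d_j$, the envelope (1.2) built from these priors is therefore at most a constant times $\mathfrak M$ at every index.

The term $\ell$ cannot be removed in general. Take $Z_t=tg$ with $g$ standard Gaussian, $T=\{0,4^{-1},\dots,4^{-N}\}$, and $\mathfrak M(t)=t$ for $t\ne0$. The balls $B(t,t/2)$ are disjoint. Hence every prior has $\Phi(t)\ge\frac t2\sqrt{\log N}$ at some $t\neq0$.

Nondegenerate processes are also extremal among processes with the corresponding increment bounds.

**Theorem 3.3 (Comparison principle).** *Suppose that $Z$ is centered and nondegenerate in $m$ regimes. Let $(Y_t)_{t\in T}$ be any centered real-valued process satisfying (1.1) with the same metrics and orders. Then, for every $b\in\mathbb R^T$,*
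$$
\mathbb E\max_{t\in T}\{cY_t+b_t\}\le\mathbb E\max_{t\in T}\{Z_t+b_t\},
$$
*where $c>0$ depends only on $m$ and the parameters of the regimes.*

When $Z$ is Gaussian, this is Talagrand's subgaussian comparison theorem in the strengthened form of van Handel (2025).

## 4 Two-Sided Bounds for Nonlinear Autoregressions

Let $W$ be as in Section 2 and define
$$
X_i=\Psi_i(X_1,\dots,X_{i-1})+W_i,\qquad1\le i\le n .
$$

**Assumption 4.1.** The map $\Psi=(\Psi_i)_{i\le n}$ satisfies $\|\Psi(x)-\Psi(y)\|_r\le\Lambda\|x-y\|_r$ for $r\in\{2,\alpha\}$ and all $x,y\in\mathbb R^n$.

The memory may be unbounded and $\Psi$ need not be differentiable. Causal networks with dense weights and ReLU activations are examples.

**Corollary 4.2.** *Suppose that Assumption 4.1 holds. The constants below depend only on $\alpha$ and $\Lambda$.*

*(a) For $0<\alpha\le2$ and any $\Lambda<\infty$, we have $cW\preceq_{\rm cx}X-\mathbb EX$.*

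*(b) If $1\le\alpha\le2$ and $\Lambda<1$, then also $X-\mathbb EX\preceq_{\rm cx}CW$. Moreover, for every finite nonempty $T\subset\mathbb R^n$,*
$$
\mathbb E\max_{t\in T}\langle X-\mathbb EX,t\rangle\asymp\gamma_2(T,\ell_2)+\gamma_\alpha(T,\ell_{\alpha^*}).
$$

In case (b), the proof verifies both (1.1) and Definition 3.1, up to scaling. The envelope (1.2) is then optimal in the sense of Theorem 3.2.

## 5 Lower Envelopes for Random Interfaces

Let $T$ be the vertex set of a finite connected graph with root $t_0$ and arbitrarily oriented edges. Let $Z_{t_0}=0$, and let the remaining heights have a density proportional to $\exp\{-\sum_eV_e(\nabla_ez)\}$.

**Assumption 5.1.** For some $1<\alpha\le2$, each $V_e$ is continuously differentiable and
$$
V_e(x+y)\le V_e(x)+V_e'(x)y+\min\{y^2,|y|^\alpha\},\qquad x,y\in\mathbb R .
$$

For any fixed $b$, a small multiple of $(1+x^2)^{\alpha/2}+b\cos x$ qualifies, so convexity is not required. Define
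$$
\rho_r(s,t):=\max\{h(s)-h(t):\|\nabla h\|_r\le1\}.
$$
Then $\rho_2^2$ is the effective resistance, and $\rho_\alpha^{-\alpha}$ is the $\alpha$-capacity between two vertices.

**Corollary 5.2.** *Under Assumption 5.1, Theorem 3.2 applies with the regimes $(\rho_2,2)$ and $(\rho_\alpha,\alpha)$, with constants depending only on $\alpha$. In particular, every median of $\max_t|Z_t|$ is at least*
$$
c_\alpha\big[\gamma_2(T,\rho_2)+\gamma_\alpha(T,\rho_\alpha)\big].
$$

The metric $\rho_\alpha$ comes from a quotient of $\ell_{\alpha^*}$, so this application uses the generality of (N1).

## 6 Discussion

We have shown that a bound on the relative entropy of translates forces each term of the mixed-tail envelope, separately in every regime and up to the iterated logarithm in (3.2).

The hypothesis is sufficient but not necessary. It fails for discrete laws, and we do not claim it for the occupation processes or Gaussian chaoses studied by Hu and Simchi-Levi (2026).

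The geometric restriction also leaves a question open. Under (N1), the constant in (3.2) is at most $C_\alpha(64\tau)^{q/((q-1)\alpha)}$. For the operator norm on $n\times n$ matrices, this is of order $(\log n)^{1/\alpha}$. Condition (N2) removes the corresponding loss for the supremum norm. We do not know whether (1.3) gives a dimension-free converse for every norm.

## Appendix A. Mathematical Tools

**Lemma A.1** (Hu and Simchi-Levi, 2026). *If an anchored process on a finite set satisfies (1.1), then for any priors and any $\delta\in(0,1)$, inequality (1.2) holds with probability at least $1-\delta$.*

**Lemma A.2** (Talagrand, 1994; see also Ledoux, 2001, Section 4.5). *Let $1\le\alpha\le2$. If $f$ is $a$-Lipschitz for $\ell_2$ and $b$-Lipschitz for $\ell_\alpha$, then*
$$
\mathbb P\{|f(W)-\mathbb Ef(W)|>C_\alpha(a\sqrt u+bu^{1/\alpha})\}\le2e^{-u},\qquad u\ge0 .
$$

**Lemma A.3** (Liu, 2025; see van Handel, 2025, Sections 1.2, 3 and 4). *Let $X,Y$ be centered random vectors in $\mathbb R^n$, and let $X^{(N)},Y^{(N)}$ consist of $N$ independent copies. Suppose that $\mathbb E\max_T\langle Y^{(N)},t\rangle\le\mathbb E\max_T\langle X^{(N)},t\rangle$ for all $N$ and all finite $T\subset\mathbb R^{nN}$. Then $Y\preceq_{\rm cx}X$.*

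We also use two elementary facts about relative entropy.

**Lemma A.4.** *If $P(G)\ge1/2$, then*
$$
Q(G)\ge\tfrac14e^{-2\mathrm{KL}(P\|Q)},\qquad \mathrm{KL}\big(P(\cdot\mid G)\,\|\,Q\big)\le2\,\mathrm{KL}(P\|Q)+2\log2 .
$$

*Proof.* Splitting the relative entropy over $G$ and its complement gives $\mathrm{KL}(P\|Q)\ge P(G)\,\mathrm{KL}(P(\cdot\mid G)\|Q)-\log2$. This proves the second bound. The first follows because $\mathrm{KL}(P(\cdot\mid G)\|Q)\ge\log(1/Q(G))$. ∎

## Appendix B. Proofs in Section 2

The lemmas are needed again in Appendix C, so we prove them for an arbitrary regime in which $Z$ is nondegenerate. We begin with a single index. Write $v(t):=d(t,t_0)$.

**Lemma B.1.** *Let $L>0$ and $0<\delta\le1$. If $\mathbb P\{|Z_t|\le L\}\ge1/2$ and $\mathbb P\{Z_t>L\}\le\delta$, then $v(t)(\log(e/\delta))^{1/\alpha}\le C_\alpha L$.*

*Proof.* Assume $v:=v(t)>0$. Translate along a functional that norms $\varphi(t)$. Under (N2), this may be taken to be a signed coordinate. Data processing gives $\mathrm{KL}(Z_t+x\|Z_t)\le1+(x/v)^\alpha$ for $x\ge0$. By Lemma A.4,
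$$
\mathbb P\{|Z_t-x|\le L\}\ge\tfrac14\exp\{-2-2(x/v)^\alpha\}.
$$
The points $x=0,3L,6L,\dots$ in $[0,v]$ give more than $v/(3L)$ disjoint events, each of probability at least $e^{-4}/4$. Hence $v\le12e^4L$. The choice $x=3L$ gives $\log(e/\delta)\le5+2(3L/v)^\alpha$. Multiplying by $v^\alpha$ completes the proof. ∎

We now set up the construction of the priors. Let $Q$ be the law of $Z$. Let $\widetilde Z$ be either $Z$ itself, if it is integrable, or $Z$ conditioned to lie in a bounded Borel set of probability at least $1/2$. By Lemma A.4, each inequality in Definition 3.1 holds for $\mathrm{KL}(\widetilde Z^h\|Z)$ after its right-hand side is multiplied by 4.

For nonempty $B\subseteq T$, define
$$
\mathcal S(B):=\mathbb E\max_{u\in B}\widetilde Z_u .
$$
For $y\in\mathbb R^T$, let $u_B(y)$ be the first maximizer of $y$ over $B$ in a fixed ordering of $T$.

Fix a nonempty $A\subseteq T$. Let $r_0>0$ be at least its diameter, measured in $d$ under (N1) and in the Euclidean metric under (N2). Put
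$$
r_k:=(3/4)^kr_0,\qquad\Gamma(t):=r_0+\mathcal S(A)-\mathcal S(\{t\}).
$$
Our goal is a probability measure $\mu$ on $A$ such that
$$
I_\mu(t)\le C\,\Gamma(t),\qquad t\in A, \tag{B.1}
$$
where $C$ depends only on the parameters of the regime.

**Lemma B.2.** *Let $\nu_k$, $k\ge0$, be probability measures on $A$, and let $\mu:=\sum_k2^{-k-1}\nu_k$. Fix $t\in A$. Suppose that $\nu_k(B_d(t,r_k))\ge\exp(-\sum_{j<k}x_j^\alpha)$ for all $k$, where $x_j\ge1$. Then $I_\mu(t)\le C_\alpha\sum_jr_jx_j$.*

*Proof.* The integrand vanishes for $r\ge r_0$. For $r_{k+1}\le r<r_k$,
$$
\log\frac1{\mu(B_d(t,r))}\le3\sum_{j\le k}x_j^\alpha\le3\Big(\max_{j\le k}\sqrt{r_j/r_k}\,x_j\Big)^\alpha\sum_{i\ge0}(3/4)^{i\alpha/2}.
$$
Therefore $I_\mu(t)\le C_\alpha\sum_k\sum_{j\le k}\sqrt{r_jr_k}\,x_j$. Summing over $k\ge j$ proves the claim. ∎

**Lemma B.3.** *Under (N1), there is a measure satisfying (B.1).*

*Proof.* Let $N:=\lceil(64\tau)^{q/(q-1)}\rceil$. We define a Markov chain on $A$, starting from any $\theta_0$. Given $\theta_k$, set $B:=A\cap B_d(\theta_k,2r_k)$ and draw $y_1,\dots,y_N$ independently from $Q$. Let $\theta_{k+1}$ be a point of $A$ whose image under $\varphi$ is nearest to
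$$
\overline\varphi:=\frac1N\sum_{i=1}^N\varphi(u_B(y_i)).
$$
The chain does not depend on any target index.

Fix $t\in A$ and put
$$
g_k:=\mathcal S(A\cap B_d(t,3r_k))-\mathcal S(A\cap B_d(t,r_k/32)),\qquad\lambda_k:=1+32g_k/r_k .
$$
Since $3r_{k+16}\le r_k/32$, telescoping gives $\sum_kg_k\le16[\mathcal S(A)-\mathcal S(\{t\})]$.

Condition on a value of $\theta_k$ with $d(\theta_k,t)\le r_k$. Then
$$
B':=A\cap B_d(t,r_k/32)\subseteq B\subseteq A\cap B_d(t,3r_k).
$$
Let $\|h\|_*=\lambda_k$ and $u:=u_B(\widetilde Z^h)$. By maximality,
$$
\max_B\widetilde Z+\langle h,\varphi(u)\rangle\ge\widetilde Z^h_u\ge\max_{B'}\widetilde Z+\langle h,\varphi(t)\rangle-\lambda_kr_k/32 .
$$
Taking expectations, we obtain
$$
\big\langle h,\varphi(t)-\mathbb E\varphi(u_B(\widetilde Z^h))\big\rangle\le g_k+\lambda_kr_k/32\le\lambda_kr_k/16 .
$$
This holds for every $h$ of norm $\lambda_k$. By the Hahn–Banach theorem, $\varphi(t)$ is at distance at most $r_k/16$ from the convex hull of these expectations. Hence some finite mixture $P$ of the laws of the $\widetilde Z^h$ satisfies
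$$
\|\mathbb E_P\varphi(u_B)-\varphi(t)\|\le r_k/8,\qquad\mathrm{KL}(P\|Q)\le4(1+\lambda_k^\alpha).
$$
The second inequality uses the convexity of relative entropy.

All points of $\varphi(B)$ lie within $2r_k$ of $\varphi(\theta_k)$. Symmetrization and the type inequality give
$$
\mathbb E_{P^{\otimes N}}\|\overline\varphi-\mathbb E_P\varphi(u_B)\|\le4\tau N^{1/q-1}r_k\le r_k/16 .
$$
Thus the event $\|\overline\varphi-\varphi(t)\|\le r_k/4$ has $P^{\otimes N}$-probability at least $1/2$. By Lemma A.4, its $Q^{\otimes N}$-probability is at least
$$
\tfrac14\exp\{-8N(1+\lambda_k^\alpha)\}\ge\exp\{-18N\lambda_k^\alpha\}.
$$
On this event, $d(\theta_{k+1},t)\le r_k/2\le r_{k+1}$.

By induction, Lemma B.2 applies to the laws of the $\theta_k$, with $x_k=(18N)^{1/\alpha}\lambda_k$. It yields $I_\mu(t)\le C_\alpha N^{1/\alpha}\sum_k(r_k+32g_k)\le C\,\Gamma(t)$. ∎

We turn to (N2). From now on, $u_i$ denotes the $i$th coordinate of $\varphi(u)\in\mathbb R^n$. The next lemma uses only the Euclidean regime.

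**Lemma B.4.** *Suppose that (N1) holds for $\ell_2^n$ with order two. There are partitions $\mathcal P_k$ of $A$, $k\ge0$, and numbers $p(P)\ge1$ for $P\in\mathcal P_k$, such that*
$$
\operatorname{diam}_2P\le4r_k\sqrt{p(P)},\qquad\sum_{P\in\mathcal P_k}e^{-2p(P)}\le1,\qquad\sum_kr_kp_k(t)\le C\,\Gamma(t). \tag{B.2}
$$
*Here $p_k(t)$ is the value of $p$ on the cell of $\mathcal P_k$ containing $t$.*

*Proof.* Take the Euclidean measure $\mu$ from Lemma B.3 and put $H_t(r):=-\log\mu(B_2(t,r))$. Let $p_k(t)$ be the least integer $p\ge1$ with $H_t(r_k\sqrt p)\le p$. Since $H_t$ is nonincreasing, $H_t(r_k\sqrt x)>x$ for $0<x\le p_k(t)-1$. Substituting $r=r_k\sqrt x$ gives
$$
r_k(p_k(t)-1)\le\int_0^\infty\frac{2r}{r_k}\,\mathbf 1\Big\{\frac r{r_k}<\sqrt{H_t(r)}\Big\}dr .
$$
Summing the geometric series in $k$, we get $\sum_kr_kp_k(t)\le4r_0+8I_\mu(t)$.

Within $\{t:p_k(t)=p\}$, choose a maximal set whose mutual distances exceed $2r_k\sqrt p$. The balls of radius $r_k\sqrt p$ around its points are disjoint, and each has mass at least $e^{-p}$. So there are at most $e^p$ points. Assign each index of this level set to a nearest one. The resulting cells satisfy the diameter bound, and $\sum_{p\ge1}e^pe^{-2p}\le1$. ∎

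The following counting lemma takes the place of Maurey's method.

**Lemma B.5.** *Let $b,c,s>0$, and suppose that $\mathrm{KL}(\widetilde Z^{xe_i}\|Z)\le b+c|x|$ for all $x$ and $i$. Let $B\subseteq T$ be nonempty and let $\eta\in\mathbb R^n$. Assume that each $u\in B$ has at most $R$ coordinates with $|u_i-\eta_i|\ge s/2$. For $J\subseteq\{1,\dots,n\}\times\{\pm1\}$, put*
$$
B_J:=\{u\in B:\sigma(u_i-\eta_i)\ge s\text{ for all }(i,\sigma)\in J\}.
$$
*Then, for every $z>0$,*
$$
\sum_{J:B_J\ne\varnothing}z^{|J|}\exp\Big\{-\frac{8c}s\big[\mathcal S(B)-\mathcal S(B_J)\big]\Big\}\le\exp(4Re^{2b}z).
$$

*Proof.* First take $J=\{(i,\sigma)\}$ with $B_J\ne\varnothing$. Put $g:=\mathcal S(B)-\mathcal S(B_J)$ and let $x>4g/s$. By Markov's inequality, with probability at least $1/2$,
$$
\max_B\widetilde Z-\max_{B_J}\widetilde Z\le xs/2 .
$$
The maximizer $u=u_B(\widetilde Z^{\sigma xe_i})$ satisfies $\widetilde Z_u+x\sigma(u_i-\eta_i)\ge\max_{B_J}\widetilde Z+xs$. On the preceding event, this forces $\sigma(u_i-\eta_i)\ge s/2$. Applying Lemma A.4 and letting $x\downarrow4g/s$, we find
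$$
Q\{y:\sigma(u_B(y)_i-\eta_i)\ge s/2\}\ge\tfrac14e^{-2b-8cg/s}.
$$
The left-hand sides sum to at most $R$ over all $(i,\sigma)$. With $G(B):=e^{8c\mathcal S(B)/s}$ and $G(\varnothing):=0$, this says that
$$
\sum_{(i,\sigma)}G(B_{\{(i,\sigma)\}})\le4Re^{2b}\,G(B).
$$
The hypotheses pass to subsets of $B$, so we may iterate this inequality $l$ times. Each $J$ of size $l$ then appears in $l!$ orderings. Hence
$$
\sum_{|J|=l}G(B_J)\le\frac{(4Re^{2b})^l}{l!}\,G(B).
$$
Multiply by $z^l/G(B)$ and sum over $l\ge0$. ∎

**Lemma B.6.** *Under (N2), there is a measure satisfying (B.1).*

*Proof.* We build nested partitions $\mathcal A_k$ of $A$ whose cells have $\ell_\infty$-diameter at most $r_k$. The cells of each partition carry weights $\pi$ with total at most one. Start with $\mathcal A_0=\{A\}$ and $\pi(A)=1$.

Let $D\in\mathcal A_k$ and $P\in\mathcal P_k$ have nonempty intersection $B$. Choose $\eta\in\varphi(B)$ and set $s:=r_k/4$. Split $B$ according to the value of
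$$
J(u):=\{(i,\sigma):\sigma(u_i-\eta_i)\ge s\}.
$$
The pieces form $\mathcal A_{k+1}$. On a given piece, each $u_i-\eta_i$ stays in one of the intervals $[-r_k,-s]$, $(-s,s)$ and $[s,r_k]$. Its diameter is therefore at most $r_{k+1}$.

Give the piece $D'$ the weight
$$
\pi(D'):=\pi(D)\exp\Big\{-C_0p(P)-\frac{128}{r_k}\big[\mathcal S(D)-\mathcal S(D')\big]\Big\},\qquad C_0:=2+4096e^8 .
$$
If $D'$ corresponds to $J$, then $D'\subseteq B_J\subseteq B\subseteq D$. Thus $\mathcal S(D)-\mathcal S(D')\ge\mathcal S(B)-\mathcal S(B_J)$.

By the diameter bound in (B.2), Lemma B.5 applies with $b=c=4$, $z=1$ and $R=1024p(P)$. The pieces of $B$ therefore have total weight at most $\pi(D)e^{-2p(P)}$. Summing over $P$ shows that the total weight does not increase.

Let $\nu_k$ give mass at least $\pi(D)$ to each $D\in\mathcal A_k$, and let $D_k(t)$ be the cell containing $t$. Lemma B.2 applies with $\alpha=1$ and
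$$
x_k=C_0p_k(t)+\frac{128}{r_k}\big[\mathcal S(D_k(t))-\mathcal S(D_{k+1}(t))\big].
$$
By (B.2) and telescoping, $\sum_kr_kx_k\le C\,\Gamma(t)$. ∎

**Lemma B.7.** *For $0<\alpha\le2$, we have $\kappa(x):=\mathrm{KL}(W_1+x\|W_1)\le C_\alpha\min\{x^2,|x|^\alpha\}$.*

*Proof.* We have $\kappa(x)=\mathbb E[V(W_1+x)-V(W_1)]$, which is at most $C_\alpha|x|^\alpha$ for $|x|\ge1$. Moreover, $\kappa(0)=\kappa'(0)=0$. Placing the second derivative on the density gives $\kappa''(x)=\mathbb E[V'(W_1+x)V'(W_1)]$, which is bounded for $|x|\le1$. ∎

We can now prove the two theorems.

*Proof of Theorem 2.1.* Put $Z_t:=\langle X,t\rangle$ and $\varphi(t):=t$. By data processing, (N1) holds for $(\ell_2,2)$. It also holds for $(\ell_{\alpha^*},\alpha)$ if $\alpha>1$, while (N2) holds if $\alpha=1$. By increasing $L$ slightly, we may assume that $L>0$.

In the first case, let $\widetilde Z$ be $Z$ conditioned on $\{\max_T|Z_t|\le L\}$. In the centered case, let $\widetilde Z=Z$, and note that $\mathbb E|Z_t|=2\mathbb E(Z_t)_+\le2L$.

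In both cases, $\mathbb P\{|Z_t|\le4L\}\ge1/2$ and $\mathcal S(T)-\mathcal S(\{t\})\le2L$. Lemma B.1 allows the choice $r_0=CL$, so $\Gamma\le CL$ for $A=T$. Now apply Lemmas B.3 and B.6. ∎

*Proof of Theorem 2.2.* Condition (2.1) is preserved under taking independent copies. By Lemma A.3, it suffices to prove, in every dimension and for every finite $T$, that
$$
\mathbb E\max_T\langle W,t\rangle\le C_\alpha S,\qquad S:=\mathbb E\max_T\langle X,t\rangle. \tag{B.3}
$$
By centering, we may assume that $0\in T$ and $T\ne\{0\}$. As in the preceding proof, $r_0:=\operatorname{diam}_2T\le CS$.

Suppose first that $\alpha\ge1$. Lemmas A.2 and A.1 and integration of the tail give
$$
\mathbb E\max_T\langle W,t\rangle\le C_\alpha[\gamma_2(T,\ell_2)+\gamma_\alpha(T,\ell_{\alpha^*})+r_0].
$$
Theorem 2.1 then proves (B.3). For the rest of the proof, let $\alpha<1$.

**Step 1: discretization.** Choose $K=K_\alpha$ so large that
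$$
\sum_{w\in\{1,2,4,\dots\}}1024\,w^2e^{(3-K)w^\alpha}\le1. \tag{B.4}
$$
Let the $\xi_i$ be independent, equal to each such $w$ with probability $e^{-Kw^\alpha}$, and zero otherwise. Let the $\varepsilon_i$ be independent signs.

We have $\mathbb P\{|W_1|>x\}\le C_\alpha e^{-x^\alpha/2}$ and $\mathbb P\{\xi_1>x\}\ge e^{-K-K(2x)^\alpha}$. Hence, for some $C_1=C_1(\alpha)\ge1$ and all $x\ge0$,
$$
\mathbb P\{|W_1|>x\}\le C_1\mathbb P\{C_1\xi_1>x\}.
$$
Keep each $W_i$ independently with probability $1/C_1$. Jensen's inequality and the contraction principle show that $W\preceq_{\rm cx}C_1^2(\varepsilon_i\xi_i)_{i\le n}$. It remains to prove
$$
\mathbb E\max_T\sum_i\varepsilon_i\xi_it_i\le CS. \tag{B.5}
$$
By truncation and convergence in $L^1$, we may restrict the nonzero values of $\xi_i$ to a finite set $\mathcal W$.

**Step 2: the clipped chain.** Apply Lemma B.4 with $\widetilde Z_t=\langle X,t\rangle$ and $A=T$. Choose a point in each cell, and let $\eta_k(t)$ be the point chosen in the cell of $t$.

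For $k<0$, set $r_k:=(3/4)^kr_0$, $\mathcal P_k:=\{T\}$, $p_k:=(r_0/r_k)^2$ and $\eta_k:=0$. The first two inequalities in (B.2) then hold for all $k\in\mathbb Z$, and
$$
\Sigma:=\max_t\sum_{k\in\mathbb Z}r_kp_k(t)\le CS .
$$
The cell diameters tend to zero, so $\eta_k(t)=t$ for all large $k$.

Let $[x]_r$ denote the projection of $x$ onto $[-r,r]$, and define
$$
\Delta_k(t):=\sum_i\varepsilon_i\big[\xi_i(\eta_{k+1}(t)-\eta_k(t))_i\big]_{r_k}.
$$
This variable depends on $t$ only through two cells. We have $\cosh x\le1+x^2$ on $[-1,1]$, and $\mathbb E\xi_1^2\le1/32$ by (B.4). Also $\|\eta_{k+1}-\eta_k\|_2^2\le32r_k^2(p_k+p_{k+1})$. It follows that $\mathbb Ee^{\Delta_k(t)/r_k}\le e^{p_k(t)+p_{k+1}(t)}$. Summing over pairs of cells gives
$$
\mathbb E\exp\max_t\{\Delta_k(t)/r_k-3p_k(t)-3p_{k+1}(t)\}\le1 .
$$
Apply Jensen's inequality, multiply by $r_k$, and sum over $k$. We obtain
$$
\mathbb E\max_t\sum_k\Delta_k(t)\le7\Sigma. \tag{B.6}
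$$

Let $k_i(t)$ be the least integer $k$ with $\xi_i|t_i-\eta_k(t)_i|\ge r_k/2$. If there is none, set $k_i(t):=\infty$ and $r_\infty:=0$. All finite values of $k_i(t)$ lie in a deterministic finite set $\mathcal K$.

No clipping occurs in coordinate $i$ at levels $k\le k_i(t)-2$. If $k_i(t)=k<\infty$, the clipped sum in that coordinate therefore differs from $\xi_it_i$ by at most $r_{k-1}/2+\sum_{j\ge k-1}r_j=6r_k$. If $k_i(t)=\infty$, the two agree. Hence
$$
\sum_i\varepsilon_i\xi_it_i\le\sum_k\Delta_k(t)+6\sum_ir_{k_i(t)}. \tag{B.7}
$$

**Step 3: the remainder.** Order the pairs $\iota=(k,w)\in\mathcal K\times\mathcal W$ so that $y_\iota:=r_k/w^\alpha$ is nonincreasing. For $t\in T$, put
$$
J_\iota(t):=\{(i,\operatorname{sgn}(t_i-\eta_k(t)_i)):k_i(t)=k,\ \xi_i=w\}.
$$
Starting from $T$, process the pairs in this order. At the pair $\iota=(k,w)$, intersect the current set with the cell of $t$ in $\mathcal P_k$, and call the result $B$. Then replace it by the set $B_{J_\iota(t)}$ of Lemma B.5, with $\eta=\eta_k(t)$ and $s=r_k/(2w)$. Let
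$$
g_\iota(t):=\mathcal S(B)-\mathcal S(B_{J_\iota(t)}).
$$
The sets decrease and always contain $t$. Therefore $\sum_\iota g_\iota(t)\le\mathcal S(T)-\mathcal S(\{t\})=S$.

For $y>0$, define
$$
\Theta_y(t):=\sum_{\iota=(k,w):\,y_\iota\ge y}w^\alpha\Big(|J_\iota(t)|-\frac{16g_\iota(t)}{r_k}\Big)-3\sum_{k\in\mathcal K:\,r_k\ge y}p_k(t).
$$
We claim that
$$
\mathbb E\exp\max_t\Theta_y(t)\le1. \tag{B.8}
$$

The pairs with $y_\iota\ge y$ form an initial segment of the ordering, and they all have $r_k\ge y$. Thus $\Theta_y(t)$ is a deterministic function of a finite record. This record lists the cells of $t$ at the levels with $r_k\ge y$, together with the sets $J_\iota(t)$ for $y_\iota\ge y$.

A given record can arise only if all the coordinates listed in it are distinct and each $\xi_i$ takes its prescribed value. This has probability at most $\prod_\iota e^{-Kw^\alpha|J_\iota|}$. The left side of (B.8) is consequently at most
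$$
\sum_{\text{cells}}e^{-3\sum_kp_k}\sum_{(J_\iota)}\prod_\iota\exp\Big\{(1-K)w^\alpha|J_\iota|-\frac{16w^\alpha}{r_k}g_\iota\Big\},
$$
where the sums run over records whose successive sets are nonempty.

Since $|x|^\alpha\le w^\alpha+w^{\alpha-1}|x|$, Lemma B.5 applies at the pair $(k,w)$ with
$$
b=w^\alpha,\qquad c=w^{\alpha-1},\qquad R=256p_kw^2,\qquad z=e^{(1-K)w^\alpha}.
$$
For these values, $8c/s=16w^\alpha/r_k$. Sum over the sets $J_\iota$ from last to first. Each sum contributes at most $\exp\{1024p_kw^2e^{(3-K)w^\alpha}\}$. By (B.4), the product of these factors is at most $e^{\sum_kp_k}$. The remaining sum over cells is at most one by (B.2). This proves (B.8).

By Jensen's inequality, $\mathbb E\max_t\Theta_y(t)\le0$ for every $y$. On the other hand,
$$
\int_0^\infty\Theta_y(t)\,dy=\sum_ir_{k_i(t)}-16\sum_\iota g_\iota(t)-3\sum_{k\in\mathcal K}r_kp_k(t).
$$
Hence $\mathbb E\max_t\sum_ir_{k_i(t)}\le16S+3\Sigma$. Together with (B.6) and (B.7), this gives (B.5). ∎

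## Appendix C. Proofs in Section 3

If $\mu\ge w\mu'$ for probability measures $\mu,\mu'$, then the functional $\Phi$ associated with $\mu$ satisfies
$$
\Phi(t)\le C_\alpha\big[I_{\mu'}(t)+v(t)(\log(1/w))^{1/\alpha}\big]. \tag{C.1}
$$
We use this to combine priors constructed on different subsets.

*Proof of Theorem 3.2.* Fix one regime and omit the index $j$. Inequality (3.1) is Lemma B.1 with $L=\mathfrak M(t)$.

Let $\widetilde Z$ be $Z$ conditioned on the event that the envelope holds. For $l\in\mathbb Z$, put
$$
A_l:=\{t_0\}\cup\{t:\mathfrak M(t)\le2^la\}.
$$
By Lemma B.1, this set has diameter at most $C2^la$. Under (N2), the same is true of its Euclidean diameter. Also $\mathcal S(A_l)-\mathcal S(\{t\})\le2^{l+1}a$ for $t\in A_l$. Lemma B.3 or Lemma B.6 supplies a measure $\mu^{(l)}$ with $I_{\mu^{(l)}}\le C2^la$ on $A_l$.

Let $\mu$ be the mixture of the $\mu^{(l)}$ with weights $w_l$ proportional to $(1+|l|)^{-2}$. Given $t$, take $l=\lceil\log_2(\mathfrak M(t)/a)\rceil$. Then $t\in A_l$, $2^la\le2\mathfrak M(t)$ and $\log(1/w_l)\le C(1+\ell(t))$. Now (3.2) follows from (C.1) and (3.1). ∎

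*Proof of Theorem 3.3.* Move the anchor to a maximizer of $b$ by subtracting the values of $Z$, $Y$ and each $\varphi_j$ at that point. Centering keeps the two expectations unchanged, and data processing preserves nondegeneracy.

Put $M(t):=b_{t_0}-b_t\ge0$. Fix $a>\mathbb E\max_t\{Z_t-M(t)\}$, and set $L(t):=M(t)+a$. The maximum here is nonnegative, so
$$
\mathbb E|Z_t|=2\mathbb E(Z_t)_+\le2L(t),\qquad\mathbb P\{Z_t>4L(t)\}\le a/L(t).
$$
Lemma B.1 gives
$$
v_j(t)\big(\log(eL(t)/a)\big)^{1/\alpha_j}\le CL(t). \tag{C.2}
$$

For $l\ge0$, the set $A_l:=\{t:L(t)\le2^la\}$ satisfies $\mathbb E\max_{A_l}Z\le2^la$. By Lemma B.1, all its relevant diameters are at most $C2^la$. Apply (B.1) with $\widetilde Z=Z$ on each $A_l$, and mix the resulting measures with weights $2^{-l-1}$. By (C.1) and (C.2), we obtain priors with $\Phi_j(t)\le CL(t)$ for all $t$ and $j$.

Fix $u>1$. If $u\le4\log(eL(t)/a)$, then (C.2) gives $v_j(t)u^{1/\alpha_j}\le CL(t)$. Otherwise $L(t)\le ae^{u/4}$, and so $v_j(t)u^{1/\alpha_j}\le Cae^{u/2}$. Lemma A.1, applied to $Y$, now yields
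$$
\mathbb P\Big\{\max_t\{Y_t-CM(t)\}>Cae^{u/2}\Big\}\le e^{1-u}.
$$
Integrating the tail and using $M\ge0$, we find $C'$ such that $\mathbb E\max_t\{Y_t-C'M(t)\}\le C'a$. Divide by $C'$, let $a$ decrease to $\mathbb E\max_t\{Z_t-M(t)\}$, and add $b_{t_0}$. ∎

## Appendix D. Proofs in Section 4

*Proof of Corollary 4.2.* The vector $X$ is integrable, by induction on its coordinates. The chain rule for relative entropy gives
$$
\mathrm{KL}(X+h\|X)=\sum_i\mathbb E\,\kappa\big(h_i+\Psi_i(X)-\Psi_i(X+h)\big).
$$
By Lemma B.7 and Assumption 4.1, this is at most $K\min\{\|h\|_2^2,\|h\|_\alpha^\alpha\}$ for some $K=K(\alpha,\Lambda)\ge1$. Hence $K^{1/\alpha}(X-\mathbb EX)$ satisfies (2.1). Part (a) follows from Theorem 2.2.

Now suppose that $\alpha\ge1$ and $\Lambda<1$. Since $X=W+\Psi(X)$, the map $W\mapsto X$ is $(1-\Lambda)^{-1}$-Lipschitz in both $\ell_2$ and $\ell_\alpha$. By Lemma A.2, a constant multiple of $\langle X-\mathbb EX,t\rangle$ satisfies (1.1) with the regimes $(\ell_2,2)$ and $(\ell_{\alpha^*},\alpha)$.

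Translate $T$ so that it contains $0$, which changes none of the expectations or functionals involved. Theorem 3.3 with $Z_t=\langle C_\alpha W,t\rangle$ gives the upper comparison for finite maxima of affine functions. Monotone convergence extends it to all convex functions.

Finally, the lower bound in the two-sided estimate is Theorem 2.1. The upper bound follows from Lemma A.1 and the inequality $\operatorname{diam}_dT\le C_\alpha\gamma_\alpha(T,d)$. ∎

## Appendix E. Proofs in Section 5

*Proof of Corollary 5.2.* Write the density as $e^{-U}$, and let $h(t_0)=0$. By Assumption 5.1, for every real $x$,
$$
1=\int e^{-U(z+xh)}dz\ge e^{-x^2\|\nabla h\|_2^2}\,\mathbb Ee^{-x\,\partial_hU(Z)}.
$$
Thus $\partial_hU(Z)$ is integrable. Jensen's inequality, with $x\to0$ from both sides, shows that its mean is zero. Consequently,
$$
\mathrm{KL}(Z+h\|Z)=\mathbb E[U(Z+h)-U(Z)]\le\min\{\|\nabla h\|_2^2,\|\nabla h\|_\alpha^\alpha\}.
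$$

For $r\in\{2,\alpha\}$, let $F^*$ be the space of such $h$ with norm $\|\nabla h\|_r$, and let $\varphi(t)\in F$ be evaluation at $t$. The associated metric is $\rho_r$. Since $F^*$ is isometric to a subspace of $\ell_r$, the space $F$ is a quotient of $\ell_{r^*}$. It has type 2 with constant $\sqrt{r^*}$, so (N1) holds and Theorem 3.2 applies.

If $L$ is a median of $\max_t|Z_t|$, condition on $\{\max_t|Z_t|\le L\}$. Lemmas B.1 and B.3, with $A=T$, give $\gamma_r(T,\rho_r)\le C_\alpha L$ for both values of $r$. ∎
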